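# Learning Weighted Prototypes of 3D Rigid Structures: An Almost Polynomial Approximation Scheme and a Conditional Barrier for Squared Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-prototype learning, introduced by Ding, Berezney and Xu, we are given $n$ sets of $m$ points in $\mathbb R^3$ and seek $k$ prototypes that minimize the total matching cost after rigid alignment. Their guarantee is a factor of 2 even for $k=1$. We study the time needed to beat this factor when prototypes may be weighted point sets. The inputs have integer coordinates in $[0,D]$, and $N=nmD$.

For the Euclidean matching cost and every fixed $\epsilon>0$, we give a deterministic $(1+\epsilon)$-approximation in time $N^{O(k\log\log N)}$. Every point is matched, and each prototype has $O(m\log N)$ weighted points. When distances are raised to a power $1<p\le2$, we obtain time $N^{O(k\log N)}$. For these powers quasi-polynomial time is necessary: under the Satisfiability Hypothesis (Weak ETH), no algorithm running in time $N^{(\log N)^{1/2-\delta}}$ achieves ratio $2-\epsilon$, even for $k=1$. Under that hypothesis, 2 is therefore the exact polynomial-time threshold for Procrustes–Wasserstein barycenters in three dimensions.

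## 1 Introduction

A basic way to summarize a population of shapes is to group them and compute a typical shape for each group. Ding, Berezney and Xu [1] formalized this task for unlabeled 3D point sets, motivated by the arrangement of chromosome territories in cell nuclei. Three kinds of unknowns interact: the cluster of each structure, its rigid transformation, and its matching to the prototype.

The guarantees in [1] come from using input structures as prototypes. This can lose a factor of 2, because each observation carries its own noise. The purpose of a prototype is to average that noise away, and the local improvement step of [1] attempts this without improving the guarantee. We ask how much time it takes to get close to the true optimum.

**Related work:** Two structures can be aligned almost optimally in polynomial time [2]. It is shown in [1] that a $\lambda$-approximation for metric $k$-median gives a $2\lambda$-approximation for $k$ prototypes. This yields $2+\epsilon$ for fixed $k$, and $2+4/e+\epsilon$ for arbitrary $k$ with the recent algorithm of [3]. The argument also applies to weighted prototypes. We know of no earlier ratio below 2 in time subexponential in both $n$ and $m$.

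With squared distances and no transformations, the best weighted prototype is a Wasserstein barycenter, which is computable in polynomial time in fixed dimension [4]. With transformations it is a Procrustes–Wasserstein barycenter, usually computed by local optimization [5]. A standard route to approximation schemes is to guess a few members of each cluster [6]. However, the coresets known for prototypes have size at least linear in $m$ [7,8], so guessing their alignments takes exponential time.

**Our contributions and main ideas:** We allow weighted prototypes and compare structures by Earth Mover's Distance, as [1] does for structures of unequal size. Let $N=nmD$, where the inputs have integer coordinates in $[0,D]$.

For 1-prototype learning with Euclidean cost, we show that $O_\epsilon(\log\log N)$ correctly aligned inputs and a short advice string determine a nearly optimal prototype (Theorem 1). We edit one input by moving mass, and choose the moves by multiplicative weights [9]. With a uniform prior on moves, this needs $O_\epsilon(\log N)$ inputs. The main step is to build a much better prior from $O_\epsilon(1)$ inputs. Where the inputs move a comparable amount of mass, they reveal where the optimal moves lie. Elsewhere, we show that the optimal moves can be replaced by members of a short list that depends only on the edited input.

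For $k$-prototype learning with Euclidean cost, this gives ratio $1+\epsilon$ in time $N^{O_\epsilon(k\log\log N)}$. It also gives ratio $1+2/e+\epsilon$ for arbitrary $k$ in time $N^{O_\epsilon(\log\log N)}$ (Theorem 2).

The alignment step of [1] switches to squared distances. Under the Satisfiability Hypothesis, this switch makes prototype learning strictly harder: for every power $1<p\le 2$, beating the factor 2 requires quasi-polynomial time (Theorem 3). The reduction uses a rotationally symmetric version of the wire construction of Andoni, Naor and Neiman [10], birthday repetition [11], and Manurangsi's biclique counting argument [12]. Constraints were encoded in cyclic shifts earlier, for multireference alignment [13].

The lower bound also holds for unweighted prototypes with exactly $m$ points. The algorithms do not produce such prototypes.

## 2 Preliminaries

Fix a rational $p\in[1,2]$. The cost in [1] is the case $p=1$.

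**Definition 1 (Weighted Structure).** A weighted structure is a finitely supported nonnegative measure on $\mathbb R^3$ of total mass $m$. A set of $m$ points is a weighted structure with unit weights.

**Definition 2 (Alignment).** $Cost_p(\mu,\nu)$ is the minimum cost of transporting $\mu$ to $\nu$ when moving a unit of mass from $x$ to $y$ costs $|x-y|^p$. The alignment cost is $\mathcal A_p(\mu,\nu)=\min_T Cost_p(T\mu,\nu)$, over all rigid transformations $T$, including reflections.

For two $m$-point sets, some optimal transport is a bipartite matching. Both $Cost_p^{1/p}$ and $\mathcal A_p^{1/p}$ satisfy the triangle inequality.

**Definition 3 (Weighted $k$-Prototype Learning).** Given $m$-point sets $P_1,\dots,P_n\subset\{0,\dots,D\}^3$, find weighted structures $Q_1,\dots,Q_k$ minimizing $\sum_i\min_j\mathcal A_p(P_i,Q_j)$. The infimum is denoted by $OPT$.

For a signed measure $x$ of total mass zero, put $\|x\|=\max\{\langle u,x\rangle: u\text{ is 1-Lipschitz}\}$. By linear programming duality, $Cost_1(\mu,\nu)=\|\mu-\nu\|$.

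We write $\mathbb E_i$ for the average over $i$, and $C_\epsilon$ for constants depending only on $\epsilon$. We assume that $1/\epsilon\ge6$ is an integer. Irrational quantities are computed to polynomially many bits, and the rounding errors are absorbed in the error terms.

**Lemma 1.** *Any weighted structures satisfy $\mathbb E_{i,j}\,Cost_p(\mu_i,\mu_j)\le2\,\mathbb E_i\,Cost_p(\mu_i,\nu)$.*

*Proof.* Glue optimal transports along $\nu$, so that each piece of mass has a position $y$ in $\nu$ and a position $x_i$ in each $\mu_i$. It suffices to show $\mathbb E_{i,j}|x_i-x_j|^p\le2\,\mathbb E_i|x_i-y|^p$. This holds for squared distances in a Hilbert space, and $(\mathbb R^3,|\cdot|^{p/2})$ embeds isometrically in a Hilbert space [14]. □

Thus the best $k$ inputs are a 2-approximate solution for every $p\in[1,2]$.

## 3 1-Prototype learning

We compute one list that contains a good prototype for every possible cluster.

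**Theorem 1.** *For fixed $\epsilon>0$, one can compute a list $\mathcal L$ of weighted structures, each with $O_\epsilon(m\log N)$ points, with the following property. For every nonempty set $\mathcal C$ of inputs and every weighted structure $Q$, some $\nu\in\mathcal L$ satisfies*
$$\sum_{P_i\in\mathcal C}\mathcal A_p(P_i,\nu)\le(1+\epsilon)\sum_{P_i\in\mathcal C}\mathcal A_p(P_i,Q)+\epsilon(16D)^{-2}.$$
*The running time is $N^{O_\epsilon(\log\log N)}$ for $p=1$ and $N^{O_\epsilon(\log N)}$ for $1<p\le2$.*

The algorithm tries all choices in Steps 1 and 2 below. The subsections define its ingredients.

**Algorithm: candidate prototypes**

1. Choose a placement $P$ of an input and a cost estimate $r$. If $p=1$, also choose $O_\epsilon(1)$ further placements and an advice string. Build a family of edits of $P$ and a prior on it.
2. Choose a short sequence of placements, and make one multiplicative update for each.
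3. Round the result to a weighted structure, reduce its support, and add it to $\mathcal L$.

### 3.1 Alignment

Let $\Omega=[-6D,6D]^3$, and let $X$ be the grid in $\Omega$ of mesh $\tau=12D/2^L$. We take $L=O(\log(N/\epsilon))$ large enough that $nmD\tau$ is a sufficiently small multiple of $\epsilon D^{-2}$.

Discretizing Euler angles and translations gives a set $\mathcal T$ of $2^{O(L)}$ transformations with the following property. Every rigid transformation that sends some point of $[0,D]^3$ into $\Omega$ is within $\tau$, on $[0,D]^3$, of a member of $\mathcal T$. A *placement* of $P_i$ is obtained by applying some $T\in\mathcal T$ and moving each point to the nearest point of $X$.

**Lemma 2.** *(a) If $\nu$ is supported in $\Omega$, then $\min_{T\in\mathcal T}Cost_p(TP_i,\nu)\le\mathcal A_p(P_i,\nu)+O(mD\tau)$.*

*(b) Suppose the average of $\mathcal A_p(P_i,Q)$ over $\mathcal C$ is at most $m(2D)^p$. Translate the centroid of $Q$ to the origin and move its points to their nearest points of $X$, obtaining $\nu^*$. Then each $P_i\in\mathcal C$ has a placement $\mu_i$ such that, for all $\nu$ supported in $\Omega$,*
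$$Cost_p(\mu_i,\nu^*)\le\mathcal A_p(P_i,Q)+O(mD\tau),\qquad \mathcal A_p(P_i,\nu)\le Cost_p(\mu_i,\nu)+O(mD\tau).$$

*Proof.* When all distances are $O(D)$, moving points by $O(\tau)$ changes the cost by $O(mD\tau)$.

(a) The convex hull of an optimally aligned $P_i$ meets $\Omega$, since otherwise a small translation would shorten all distances. So $\mathcal T$ approximates the optimal transformation.

(b) Any two inputs are within $2Dm^{1/p}$ in the distance $\mathcal A_p^{1/p}$. Hence every $P_i\in\mathcal C$ is within $4Dm^{1/p}$ of $Q$. By Hölder's inequality, its optimally aligned copy has its centroid within $4D$ of the origin, and so lies in $\Omega$. Projecting $Q$ onto $\Omega$ increases no distance to that copy. Now round both to $X$. □

### 3.2 Prototype reconstruction

Rescale so that $X=\{0,\dots,2^L\}^3$, and let $\mathcal P$ be the set of weighted structures on $X$. For the rest of Section 3, $i$ ranges over one cluster. We fix $\mu_i,\nu^*\in\mathcal P$ and a positive $r\ge\mathbb E_i\,Cost_p(\mu_i,\nu^*)$. Let $P$ be the $\mu_i$ closest to $\nu^*$.

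A *plan* assigns masses $\gamma(x,y)\ge0$ to *moves* $(x,y)$ between distinct points of $X$, with $\sum_y\gamma(x,y)\le P(x)$. Put
$$\partial\gamma=\sum\gamma(x,y)(\delta_y-\delta_x),\qquad|\gamma|=\sum|\gamma(x,y)|\,|x-y|^p.$$
Then $\nu^*=P+\partial\gamma^*$ for some plan with $|\gamma^*|\le r$.

We use the following standard form of multiplicative weights [9]. Let $\ell_i$ be convex functions that are $G$-Lipschitz in the $\ell_1$ norm, and let $\beta>0$. An *update with $i$* replaces a probability vector $\theta$ by the one proportional to $\theta_e\exp(-\beta z_e/G^2)$, where $z$ is a subgradient of $\ell_i$ at $\theta$.

**Lemma 3.** *Let $\theta^\circ$ and $\pi$ be probability vectors with $\theta^\circ\le W\pi$ coordinatewise. Some sequence of at most $2(G/\beta)^2\ln W$ updates leads from $\pi$ to a vector $\theta$ with $\mathbb E_i\ell_i(\theta)\le\mathbb E_i\ell_i(\theta^\circ)+\beta$.*

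*Proof.* While the conclusion fails, some $i$ has $\ell_i(\theta)-\ell_i(\theta^\circ)>\beta$, so $\langle z,\theta-\theta^\circ\rangle>\beta$. Update with this $i$, and write $\eta=\beta/G^2$. By Hoeffding's lemma, the relative entropy $KL(\theta^\circ\|\theta)$ changes by
$$\eta\langle z,\theta^\circ\rangle+\ln\sum_e\theta_ee^{-\eta z_e}\le-\eta\beta+\eta^2G^2/2=-\beta^2/(2G^2).$$
It starts at no more than $\ln W$ and is never negative. □

**The case $p>1$.** Use one coordinate per move, one idle coordinate, and the uniform prior. Put $\gamma_\theta(x,y)=r\theta_{xy}/|x-y|^p$ and
$$\ell_i(\theta)=\min_{\text{plans }\gamma}\Big[Cost_p(\mu_i,P+\partial\gamma)+\tfrac8\epsilon|\gamma_\theta-\gamma|\Big].$$
These functions are convex and $(8r/\epsilon)$-Lipschitz. Some $\theta^\circ$ has $\gamma_{\theta^\circ}=\gamma^*$. By Lemma 3, $O(L/\epsilon^4)$ updates give $\mathbb E_i\ell_i(\theta)\le\mathbb E_iCost_p(\mu_i,\nu^*)+\epsilon r$.

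Return $\nu=P+\partial\gamma^+$, where $\gamma^+$ is a plan nearest to $\gamma_\theta$ in $|\cdot|$. For any plan $\gamma$,
$$Cost_p(\nu,P+\partial\gamma)\le2|\gamma^+-\gamma|\le4|\gamma_\theta-\gamma|.$$
For the first inequality, match the common destinations of each source $x$, and use $|y-y'|^p\le2|y-x|^p+2|y'-x|^p$ for the rest. Since $(a+b)^p\le(1+\epsilon)a^p+(2/\epsilon)b^p$, we get $Cost_p(\mu_i,\nu)\le(1+\epsilon)\ell_i(\theta)$. Hence
$$\mathbb E_iCost_p(\mu_i,\nu)\le\mathbb E_iCost_p(\mu_i,\nu^*)+O(\epsilon)r.\tag{1}$$

**The case $p=1$.** For a signed measure $\nu$ of mass $m$ on $X$, put
$$F_i(\nu)=\|\mu_i-\nu\|+\min_{\nu'\in\mathcal P}\|\nu-\nu'\|.$$
This function is convex and 2-Lipschitz. The next lemma reduces $W$ from $2^{O(L)}$ to $C_\epsilon L^2$.

**Lemma 4.** *Given $P$, $r$, a suitable choice of $O_\epsilon(1)$ of the $\mu_i$, and $O_\epsilon(L)$ bits of advice, one can compute, in time polynomial in $|X|$ and $m$, zero-mass measures $v_e$ on $X$ with $\|v_e\|\le1$ and a probability vector $\pi$ with the following property. Some probability vector $\theta^\circ\le C_\epsilon L^2\pi$ satisfies*
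$$\mathbb E_iF_i\Big(P+2r\sum_e\theta^\circ_ev_e\Big)\le\mathbb E_i\|\mu_i-\nu^*\|+O(\epsilon)r.$$

We prove it in Section 3.3. Apply Lemma 3 to $\ell_i(\theta)=F_i(P+2r\sum_e\theta_ev_e)$, with $G=4r$ and $\beta=\epsilon r$. This takes $O(\epsilon^{-2}\log L)+C_\epsilon$ updates. Return the point $\nu\in\mathcal P$ nearest to the resulting signed measure. Then $\|\mu_i-\nu\|\le\ell_i(\theta)$, so (1) holds again.

*Proof of Theorem 1.* If $Q$ violates the assumption of Lemma 2(b), replace it by an input, which is cheaper. Take $\mu_i$ and $\nu^*$ from that lemma. In grid units, let $r$ be the least power of two that is at least $\max(1,\mathbb E_iCost_p(\mu_i,\nu^*))$. There are $O(\log(N/\epsilon))$ possibilities for $r$. One run of the algorithm produces $\nu$ satisfying (1).

By the triangle inequality, $Cost_p(P,\nu)=O(r)$. Take an optimal plan from $P$ to $\nu$. For a move with $2^j\le|x-y|<2^{j+1}$, round $y$ to a fixed $\epsilon2^j$-net of the grid points within $2^{j+1}$ of $x$. This leaves $O(mL/\epsilon^3)$ points. It moves $\nu$ by $O(\epsilon)r^{1/p}$ in the distance $Cost_p^{1/p}$, so (1) is preserved. Lemma 2 gives the stated bound after rescaling $\epsilon$.

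All subgradients and nearest points are found by linear programs of polynomial size. There are $N^{O_\epsilon(1)}$ placements, and a run uses $O_\epsilon(\log L)$ of them if $p=1$ and $O_\epsilon(L)$ otherwise. □

### 3.3 Proof of Lemma 4

Here $p=1$. Let $g(x)=\sum_y\gamma^*(x,y)|x-y|$, viewed as a measure of mass at most $r$. Fix an optimal transport from $P$ to each $\mu_i$. Let $\lambda_i$ be length measure on its segments, weighted by the masses they carry. Then $\mathbb E_i\lambda_i(\mathbb R^3)\le2r$.

**Sites.** A *site* is a pair $b=(z,j)$ with $z\in X\cap2^j\mathbb Z^3$ and $0\le j\le L+C_\epsilon$. Write $B_b^t=\{x:|x-z|_\infty\le t2^j\}$. For each $x\in X$ and each $j$, fix a site $b_j(x)$ of level $j$ whose cube $B^1$ contains $x$.

For $j\le L$, let $q_b$ be the upper $\epsilon$-quantile of the numbers $\lambda_i(B_b^7)$. That is, at least an $\epsilon$ fraction of them are at least $q_b$, and at most an $\epsilon$ fraction exceed it. For $j>L$, let $q_b=r$. Call $b$ *heavy* if $g(B_b^2)>q_b/\epsilon$. Heavy sites have $j\le L$. Define
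$$\rho(x)=\max\Big(0,\ \max_{(z,j)\text{ heavy}}\big(2^{j+1}-|x-z|_\infty\big)\Big).$$
This function is 1-Lipschitz, and
$$2^j>\rho(x)\ \text{ implies that }\ b_j(x)\text{ is not heavy.}\tag{2}$$
The objects $g$, $q_b$ and $\rho$ are used only in the analysis.

**Step 1: long moves and short moves.** As $a$ ranges over $\epsilon^2,\epsilon^3,\dots,\epsilon^{1+1/\epsilon}$, the conditions $a\rho(x)<|x-y|\le(a/\epsilon)\rho(x)$ are mutually exclusive. Choose $a$ so that these moves of $\gamma^*$ cost at most $\epsilon r$, and discard them. A remaining move is *short* if $|x-y|\le a\rho(x)$, and *long* otherwise.

Shift the system of half-open dyadic cubes by a uniformly random vector in $\{0,\dots,2^L-1\}^3$, as in [15]. A *cell* is a maximal dyadic cube $C$ whose side $\sigma$ is at most $\frac12\inf_C\rho$. Cells are disjoint. Every $x$ with $\rho(x)>0$ lies in a cell, and by maximality its side satisfies
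$$\rho(x)/6<\sigma\le\rho(x)/2.\tag{3}$$

For the source of a short move, $\rho(x)\ge1/a$, so $\sigma\ge1/\epsilon$. By (3), $\sigma$ is one of at most two values that do not depend on the shift. So the source is within $2\epsilon\sigma$ of the boundary of its cell with probability $O(\epsilon)$. Fix a shift for which such short moves cost $O(\epsilon)r$, and discard them. The advice consists of $a$ and this shift.

Let $\gamma_C$ consist of the remaining short moves that start in $C$. Discard it if $|\gamma_C|<\epsilon r/|X|$. From now on we consider only cells with $\gamma_C\ne0$. Let $M_C\in[|\gamma_C|,2|\gamma_C|]$ be of the form $r2^{-t}$ with integer $t\ge0$. There are $O_\epsilon(L)$ possible values, and $\sum_CM_C\le2r$. The measure
$$\nu_1=P+\partial\gamma_{\rm long}+\sum_C\partial\gamma_C$$
satisfies $\|\nu_1-\nu^*\|=O(\epsilon)r$.

**Step 2: a short list of substitutes.** Let $C$ be any dyadic cube of side $\sigma$, and let $M$ be one of the values above. Call a plan *$(C,M)$-admissible* if it costs at most $M$, its moves have length at most $6a\sigma$, and its sources lie in $C$ at distance at least $2\epsilon\sigma$ from the boundary. By (3), $\gamma_C$ is $(C,M_C)$-admissible. Since $6a\le\epsilon$, all endpoints of an admissible plan are at least $\epsilon\sigma$ from the boundary.

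Consider 1-Lipschitz functions on $C$ that vanish at a fixed corner. Cover them by nonempty classes $U_\alpha$, each defined by confining the values on an $(a\sigma/5)$-net to closed intervals of length $a\sigma/5$. There are $C_\epsilon$ classes, and two functions in one class differ by at most $a\sigma$ on $C$. For an admissible plan, put
$$\Psi_\alpha(\gamma)=\max_{u\in U_\alpha}\langle u,-\partial\gamma\rangle\in[-M,M].$$

For each integer vector $(t_\alpha)$ with $|t_\alpha|\le1/\epsilon$, compute an admissible plan with $\Psi_\alpha\le t_\alpha\epsilon M$ for all $\alpha$, if one exists. Each $\Psi_\alpha$ is the value of a linear program on the grid and net points, so by duality this task is also a linear program. We obtain $C_\epsilon$ *substitutes* for each pair $(C,M)$, computed without knowledge of $\nu^*$.

By construction, each $\gamma_C$ has a substitute $\gamma'_C$ with $\Psi_\alpha(\gamma'_C)\le\Psi_\alpha(\gamma_C)+\epsilon M_C$ for all $\alpha$. Adding a constant to $u$ does not change the pairings. So for every 1-Lipschitz $u$ there is a 1-Lipschitz $u_C$ on $C$ with
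$$|u_C-u|\le a\sigma,\qquad\langle u_C,-\partial\gamma_C\rangle\ge\langle u,-\partial\gamma'_C\rangle-\epsilon M_C.\tag{4}$$
Let $\nu_2=P+\partial\gamma_{\rm long}+\sum_C\partial\gamma'_C$.

**Step 3: substitution costs little.** Select heavy sites greedily, from high levels to low, so that their cubes $B^2$ are disjoint. Each cell lies in $B_b^3$ for a heavy site $b$, namely one attaining $\rho$ at a point of the cell. The cube $B_b^2$ meets $B_{b'}^2$ for a selected site $b'$ of at least the same level. So the cell lies in $B_{b'}^7$, and we assign it to $b'$.

Call the cell *quiet for $i$* if $\lambda_i(B_{b'}^7)\le q_{b'}$. Each cell is quiet for all but an $\epsilon$ fraction of the indices. For every $i$,
$$\sum_{C\text{ quiet}}\lambda_i(C)\le\sum_{b'\text{ selected}}q_{b'}\le\epsilon\sum_{b'\text{ selected}}g(B_{b'}^2)\le\epsilon r.\tag{5}$$

Fix $i$ and a 1-Lipschitz $u$ with $\langle u,\mu_i-\nu_2\rangle=\|\mu_i-\nu_2\|$. Let $\varphi_C(x)=\min\big(1,\operatorname{dist}(x,\mathbb R^3\setminus C)/(\epsilon\sigma)\big)$, and put
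$$\tilde u=u+\sum_{C\text{ quiet}}\varphi_C\,(u_C-u).$$
In a quiet cell, $\nabla\tilde u$ is a convex combination of $\nabla u$ and $\nabla u_C$, plus a vector of length at most $a/\epsilon\le\epsilon$. So $\tilde u$ is $(1+\epsilon)$-Lipschitz. We compare $\langle\tilde u,\mu_i-\nu_1\rangle$ with $\langle u,\mu_i-\nu_2\rangle$ term by term.

- The function $\tilde u-u$ is 3-Lipschitz and vanishes outside the quiet cells. By (5), its pairing with $\mu_i-P$ is at most $3\epsilon r$ in absolute value.
- By (3), $|\tilde u-u|\le a\rho/2$ everywhere. The increment of $\tilde u-u$ along a long move is therefore at most $a\rho(x)+a|x-y|\le2\epsilon|x-y|$. Long moves contribute at most $2\epsilon r$.
- In a quiet cell, $\tilde u=u_C$ on the support of $\partial\gamma_C$, so by (4) we lose at most $\epsilon M_C$. In any other cell we lose at most $2M_C$.

Averaging over $i$ gives
$$\mathbb E_i\|\mu_i-\nu_2\|\le(1+\epsilon)\mathbb E_i\|\mu_i-\nu_1\|+O(\epsilon)r.$$

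The measure $\nu_2$ can have negative entries, since substitutes and long moves may use the same source. To repair this, apply the substitutes first. Then start each long move from wherever the mass of its source has gone, in proportion. This produces a member of $\mathcal P$. The start of a long move is displaced by at most $6a\sigma\le3a\rho(x)\le3\epsilon|x-y|$. So $\nu_2$ is within $3\epsilon r$ of $\mathcal P$, and
$$\mathbb E_iF_i(\nu_2)\le\mathbb E_i\|\mu_i-\nu^*\|+O(\epsilon)r.\tag{6}$$

**Step 4: the edits.** Attach the following $O_\epsilon(L)$ edits $v_e$ to each site $b=(z,j)$:

- $(\delta_y-\delta_x)/|x-y|$, for distinct $x,y$ in a fixed $a2^j$-net of $X\cap B_b^2$;
- $\partial\gamma'/M$, for each substitute $\gamma'$ of a pair $(C,M)$ with $C\subset B_b^2$ of side $2^{j-3}$.

For a long move $(x,y)$, take the least $j$ with $2^j>(\epsilon/a)|x-y|$. By (2), the site $b_j(x)$ is not heavy. Round $x$ and $y$ to its net, which moves each by at most $a2^j\le2\epsilon|x-y|$.

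For a cell $C$, take $2^j=8\sigma$ and any $x\in C\cap X$. By (2) and (3), the site $b_j(x)$ is not heavy, and $\partial\gamma'_C/M_C$ is one of its edits.

Thus $\nu_2$ is within $4\epsilon r$ of $P+\sum_ew_ev_e$, where $w_e\ge0$ and $\sum_ew_e\le2r$. Moreover, each edit that is used at a site $b$ satisfies
$$w_e\le2g(B_b^2)\le2q_b/\epsilon.\tag{7}$$

**Step 5: the prior.** Draw $s=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$ independent uniform indices $i_1,\dots,i_s$. Put $\kappa_b=\sum_h\lambda_{i_h}(B_b^7)$ for sites of level at most $L$, and $\kappa_b=r$ for the others. Then $\Pr[\kappa_b<q_b]\le(1-\epsilon)^s\le\epsilon$. The cubes $B_b^7$ of one level have bounded overlap, so the expectation of $\sum_b\kappa_b$ is at most $C_\epsilon Lr$.

By Markov's inequality, some choice of indices has two properties: $\sum_b\kappa_b\le C_\epsilon Lr$, and the edits at sites with $\kappa_b<q_b$ have total weight $O(\epsilon)r$. Fix this choice and set those weights to zero.

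Add the zero edit with prior probability $1/2$. Distribute the other half over the remaining edits in proportion to $\kappa_b$. Each site has $O_\epsilon(L)$ edits, so an edit at $b$ has $\pi_e\ge\kappa_b/(C_\epsilon L^2r)$. Put $\theta^\circ_e=w_e/(2r)$, with the remainder on the zero edit. By (7), $\theta^\circ\le C_\epsilon L^2\pi$. The cost bound follows from (6), since $F_i$ is 2-Lipschitz. □

## 4 $k$-Prototype learning

Since the list $\mathcal L$ serves all clusters at once, only a discrete selection problem remains.

**Algorithm: $k$-prototype learning**

1. Estimate all pairwise alignment costs. If the inputs fall into at most $k$ congruence classes, return one input from each.
2. Compute $\mathcal L$, and estimate $\mathcal A_p(P_i,\nu)$ for all $i$ and all $\nu\in\mathcal L$ by Lemma 2(a).
3. Return the best $k$ members of $\mathcal L$.

**Theorem 2.** *Fix $\epsilon>0$. Weighted $k$-prototype learning has deterministic algorithms with the following guarantees. Each returns prototypes with $O_\epsilon(m\log N)$ points.*

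1. *For $p=1$: ratio $1+\epsilon$ in time $N^{O_\epsilon(k\log\log N)}$.*
2. *For $p=1$ and arbitrary $k$: ratio $1+2/e+\epsilon$ in time $N^{O_\epsilon(\log\log N)}$.*
3. *For $1<p\le2$: ratio $1+\epsilon$ in time $N^{O_\epsilon(k\log N)}$.*

*Proof.* Any bijection between two noncongruent inputs changes some pairwise distance. Squared distances are integers at most $3D^2$, so the change is at least $1/(4D)$. Hence $\mathcal A_p^{1/p}\ge1/(8D)$ for such a pair, and Step 1 recognizes congruence correctly.

If the algorithm passes Step 1, then in every solution two noncongruent inputs share a prototype. So $OPT\ge(16D)^{-2}$, and all additive errors are $O(\epsilon)OPT$. Applying Theorem 1 to each cluster of a nearly optimal solution proves parts 1 and 3.

For part 2, we use the theorem of [3]: for fixed $\epsilon$, metric $k$-median with specified candidate facilities has a deterministic polynomial-time $(1+2/e+\epsilon)$-approximation. Run it in place of Step 3, on the shortest-path metric of the bipartite graph between the inputs and $\mathcal L$, weighted by upper estimates of $\mathcal A_1$. By the triangle inequality, each input-to-candidate distance lies between its true value and its estimate. □

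## 5 A lower bound for powers above one

Since ETH has been refuted, we use the weaker Satisfiability Hypothesis of Stearns and Hunt [16], which is equivalent to Weak ETH (see [17]). It states that, for every $\delta>0$, 3SAT cannot be decided in time $O(2^{s^{1-\delta}})$, where $s$ is the number of variables plus the number of clauses.

**Theorem 3.** *Assume the Satisfiability Hypothesis, and fix $1<p\le2$ and $\epsilon,\delta>0$. No algorithm running in time $N^{(\log N)^{1/2-\delta}}$ approximates 1-prototype learning within $2-\epsilon$. This holds both for weighted prototypes and for $m$-point prototypes.*

### 5.1 Realizing a symmetric graph

Let $H$ be a bipartite graph on which $\mathbb Z_K$ acts freely by automorphisms that preserve the two sides, where $K\ge3$. Write the action as $v\mapsto v+s$. Suppose $H$ is a disjoint union of $h$ invariant *blocks*, with no edges between blocks. A *selection* $V=(v_1,\dots,v_h)$ has one vertex in each block.

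Let $\bar d$ be the graph distance truncated at 4, and let $|H|$ count vertices and edges. Let $R$ be the rotation by $2\pi/K$ about the vertical axis.

**Lemma 5.** *For fixed $1<p\le2$ and $\epsilon>0$, there are $\xi\le1/K$ and multisets $P(V)$ of a common size, with $RP(V)=P(V+1)$ and the properties below. Their size, $1/\xi$, and the time to construct each $P(V)$ are polynomial in $|H|$.*

*(a) If $v_a$ is adjacent to $v'_a$ for every $a$, then $Cost_p(P(V),P(V'))\le(1+\epsilon)h\xi^p$.*

*(b) If $Cost_p(TP(V),P(V'))<4h\xi^p$, then $T$ is within $\epsilon\xi$ of some $R^s$ on the ball of radius 200, and this cost is at least $(1-2\epsilon)\xi^p\sum_a\bar d(v_a+s,v'_a)$.*

*Proof.* **Wires.** Use cylindrical coordinates. Give each vertex a *spoke*, a radial segment from radius 1 to radius 2 at height 0. Space the spokes at equal angles so that $R$ realizes the action. Give each orbit of edges two consecutive values $\varrho<\varrho'$ from an equally spaced set of radii in $[1,2]$, with no value used twice.

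Consider an edge from $v$ on the first side to $v'$ on the second. Draw a helix of radius $\varrho$ from the spoke of $v$ up to height 1, turning counterclockwise by less than $2\pi$ and ending above the spoke of $v'$. Continue radially to $\varrho'$, and then descend vertically to height $\xi$. Let $\Gamma_v$ be the union of the spoke of $v$ and the curves that start on it.

Curves of different orbits have separated ranges of radii. Within one orbit, the helices and radial pieces differ in angle by at least $2\pi/K$ at equal heights, and their slopes are bounded. The vertical pieces have distinct angles, and a different radius from the helices. Near height 0, a curve is close only to the spokes of its own endpoints.

Consequently, for $\xi=c/|H|$ with a small absolute constant $c$, adjacent vertices have $\operatorname{dist}(\Gamma_v,\Gamma_{v'})=\xi$, and other pairs have distance at least $4\xi$. Sample the sets $\Gamma_v$ with spacing at most $\zeta$, invariantly under $R$. Include all junctions and both ends of each gap of length $\xi$.

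**Anchors.** Let $F$ consist of the point $(0,0,100)$ and two regular $K$-gons of radius 3 around the axis. They lie at heights 0 and $-10$, and the second is turned by $2\pi/(3K)$.

An isometry of $F$ fixes the far point and preserves each polygon. The turn excludes reflections, so the isometry is some $R^s$. Also, distinct distances in $F$ differ by $\Omega(K^{-2})$.

Now suppose $T$ sends every point of $F$ within $\omega\ll K^{-2}$ of $F$. The induced map $F\to F$ then preserves distances exactly, and so is some $R^s$. Since $F$ contains a simplex of volume $\Omega(1)$, the maps $T$ and $R^s$ are within $O(\omega)$ on the ball of radius 200. Choose an inverse polynomial $\omega$ that makes this at most $\epsilon\xi$.

Let $P(V)$ consist of the sampled points, one extra point at the inner end of the spoke of each $v_a$, and $A$ copies of each point of $F$. Take $A$ at least twice the number of other points, and with $A\omega^p/2\ge4h\xi^p$.

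(a) In each block, shift points along a chain from one extra point to the other, crossing one gap. This costs at most $\xi^p+O(|H|\zeta^{p-1})$. Since $p>1$, an inverse polynomial $\zeta$ suffices.

(b) At least $A/2$ copies of each anchor are matched to anchors. So $T$ sends each anchor within $\omega$ of $F$, which gives $R^s$.

Regard each anchor as an isolated vertex, and assign the points of $T\Gamma_v$ to the vertex $v+s$. Matching a point of a vertex $w$ to a point of a vertex $w'$ costs at least $(1-2\epsilon)\xi^p\bar d(w,w')$. The two multisets have equal counts at every vertex, apart from the extra points.

Take the function that equals $\bar d(\cdot,v'_a)$ on block $a$ and zero on the anchors. It is 1-Lipschitz for $\bar d$. Summing its increments over the matching gives the bound. □

### 5.2 Proof of Theorem 3

We use the nearly linear PCP theorem [18], followed by the standard reduction to bounded occurrences [19]. They give constants $b$ and $\eta>0$ and a polynomial-time reduction with the following property. A formula of size $s$ is mapped to a 3CNF formula with $v\le s(\log s)^{O(1)}$ variables and $w=\Theta(v)$ clauses, in which each variable occurs at most $b$ times. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least $\eta w$ clauses.

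**Construction.** Let $\ell=\lceil v^{2/3}\log v\rceil$. There is one structure for each $\ell$-tuple $i$ of clauses. A *label* of $i$ is an assignment to the variables of these clauses that satisfies all of them.

Number the pairs (tuple, label) by $x=1,\dots,Y$. Put $Z=4Y^4+1$, and define
$$\psi(x)=x+x^2Z+x^3Z^2+x^4Z^3,\qquad K=Z^4.$$
A sum of four values of $\psi$, taken modulo $K$, determines the first four power sums of the arguments. Hence it determines their multiset.

The graph $H$ has one block for each $\ell$-tuple $U$ of variables. Its first side has vertices $(U,i,s)$ and its second side has vertices $(U,c,t)$, where $s,t\in\mathbb Z_K$ and $c$ is an assignment to $U$. They are adjacent if $s-t=\psi(i,a)$ for a label $a$ of $i$ that agrees with $c$ on their common variables. The group acts on the last coordinate.

Let $P_i$ be the multiset of Lemma 5 for the selection $((U,i,0))_U$, and put $\Lambda=h\xi^p$.

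**Satisfiable formulas.** Let $f$ be a satisfying assignment, and let $a_i$ be its restriction to the tuple $i$. Let $Q$ be the multiset for the selection $((U,f|_U,0))_U$. By Lemma 5(a), rotating $P_i$ by $R^{\psi(i,a_i)}$ shows that $\mathcal A_p(P_i,Q)\le(1+\epsilon)\Lambda$ for all $i$.

**Unsatisfiable formulas.** Fix arbitrary rigid transformations $T_i$. Call a pair $i\ne j$ *close* if $Cost_p(T_iP_i,T_jP_j)\le(4-10\epsilon)\Lambda$. We show that, for large $v$, less than an $\epsilon$ fraction of the ordered pairs are close.

For a close pair, Lemma 5(b) gives $s_{ij}$ such that $T_j^{-1}T_i$ is near $R^{s_{ij}}$. It also shows that the average over $U$ of $\bar d((U,i,s_{ij}),(U,j,0))$ is at most $4-2\epsilon$. Each of these distances is 2 or 4. So the two vertices have a common neighbor for at least an $\epsilon$ fraction of the blocks. In particular,
$$s_{ij}=\psi(i,a_{ij})-\psi(j,b_{ij})$$
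for labels $a_{ij}$ of $i$ and $b_{ij}$ of $j$, which are unique by the property of $\psi$. An $\epsilon$ fraction of the tuples $U$ avoid all variables on which these labels disagree. Hence they disagree on at most $(v/\ell)\ln(1/\epsilon)$ variables.

Suppose $i\ne i'$ are both close to $j\ne j'$. The four relative transformations around this cycle compose to the identity. Since $4\epsilon\xi<4/K$, it follows that
$$s_{ij}-s_{i'j}+s_{i'j'}-s_{ij'}=0\pmod K.$$
This equates two sums of four values of $\psi$. The four tuples are distinct, so
$$a_{ij}=a_{ij'},\qquad b_{ij}=b_{i'j}.\tag{8}$$

Assume now that an $\epsilon$ fraction of the pairs are close. Let $t=\lceil6w/(\eta\ell)\rceil$, and draw two lists of $t$ independent random tuples. By two applications of Jensen's inequality, all $t^2$ cross pairs are close with probability at least $\epsilon^{t^2}=2^{-o(w)}$.

In that event, one of the lists misses at least $\eta w/3$ clauses. This is clear if a list repeats a single tuple. Otherwise, (8) gives each tuple a single label. Call a variable *disputed* if the labels of some cross pair disagree on it. The number of disputed variables is at most
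$$t^2(v/\ell)\ln(1/\epsilon)=O_\epsilon(v^3/\ell^3)=o(v).$$
Each undisputed variable that occurs in both lists has a single value. These values satisfy every clause that occurs in both lists and has no disputed variable. So at least $\eta w-o(w)$ clauses fail to occur in both lists, which proves the assertion.

By a union bound over sets of clauses, the probability that one of the lists misses $\eta w/3$ clauses is at most
$$2\cdot2^w(1-\eta/3)^{\ell t}\le2^{1-w}.$$
This contradicts the lower bound $2^{-o(w)}$.

Therefore $\mathbb E_{i,j}Cost_p(T_iP_i,T_jP_j)\ge(4-O(\epsilon))\Lambda$ for all choices of the $T_i$. By Lemma 1, every weighted structure $Q$ has $\mathbb E_i\mathcal A_p(P_i,Q)\ge(2-O(\epsilon))\Lambda$.

**Size.** Move the points to distinct positions on a grid of inverse polynomial mesh, fine enough to change $\mathcal A_p^{1/p}$ by at most $\epsilon\Lambda^{1/p}$. Then translate and scale to nonnegative integers. The instance has $N=2^{O(\ell\log v)}$.

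After rescaling $\epsilon$, a $(2-\epsilon)$-approximation distinguishes the two cases, because its output can be normalized and evaluated by Lemma 2. The running time in the theorem would then decide 3SAT in time $2^{s^{1-\delta'}}$ for some $\delta'>0$. □

*Remark.* Under the Satisfiability Hypothesis, Lemma 1 and Theorem 3 show that 2 is the exact polynomial-time threshold for $k=1$ and $1<p\le2$. For weighted prototypes with $p=2$, the hardness comes entirely from the rigid transformations, since the problem is polynomial once they are fixed [4]. By Theorem 2, the lower bound fails at $p=1$.

## 6 Conclusion

For bounded integer coordinates and fixed $k$, weighted prototypes of 3D rigid structures can be learned to any fixed accuracy in time $N^{O(\log\log N)}$ under the Euclidean cost. For powers $1<p\le2$, quasi-polynomial time suffices, and under the Satisfiability Hypothesis it is needed to beat the factor 2. Two questions remain open for the Euclidean cost: whether the factor $\log\log N$ can be removed from the exponent, and whether the same accuracy is achievable with unweighted prototypes of exactly $m$ points.

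## References

[1] H. Ding, R. Berezney and J. Xu. k-Prototype learning for 3D rigid structures. NIPS 2013.

[2] H. Ding and J. Xu. FPTAS for minimizing earth mover's distance under rigid transformations. ESA 2013.

[3] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

[4] J. Altschuler and E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. JMLR, 2021.

[5] D. Adamo, M. Corneli, M. Vuillien and E. Vila. An in depth look at the Procrustes-Wasserstein distance: properties and barycenters. arXiv:2507.00894.

[6] A. Kumar, Y. Sabharwal and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. JACM, 2010.

[7] H. Ding and M. Liu. On geometric prototype and applications. ESA 2018.

[8] V. Braverman, V. Cohen-Addad, S. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. Toftrup and X. Wu. The power of uniform sampling for coresets. FOCS 2022.

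[9] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.

[10] A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. arXiv:1509.08677.

[11] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. CCC 2014.

[12] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. STOC 2017.

[13] A. Bandeira, M. Charikar, A. Singer and A. Zhu. Multireference alignment using semidefinite programming. ITCS 2014.

[14] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.

[15] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. JACM, 1998.

[16] R. Stearns and H. Hunt. Power indices and easier hard problems. Mathematical Systems Theory, 1990.

[17] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.

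[18] I. Dinur. The PCP theorem by gap amplification. JACM, 2007.

[19] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.
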